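\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\diam}{\mathtt{diam}}
\newcommand{\maxdiam}{\texttt{max-diam}}
\newcommand{\radius}{\mathtt{radius}}
\newcommand{\Pts}{\mathtt{Pts}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathtt{DM}}(k)}
\newcommand{\greedy}{\texttt{diameter-greedy}}
\newcommand{\complink}{\texttt{complete-linkage}}
\newcommand{\minimax}{\texttt{minimax}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\title{Tight bounds on the cohesion of incremental complete-link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
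When points arrive one at a time, \complink{} has a natural incremental version: keep $k$ clusters, give each new point its own cluster, and merge the two clusters whose union has the smallest diameter. Charikar, Chekuri, Feder and Motwani studied this method in 1997 under the name \greedy{} and proved that its approximation factor for the maximum diameter is $\Omega(\log k)$. Its true order has remained unknown.

We show that the factor is $2^{\Theta(k/\log k)}$ in metric spaces, although that of the offline method is polynomial. The factor is already $2^{\Omega(k/\log^3 k)}$ in the Euclidean plane, while on the line it is $\Theta(k)$.

We also show that the incremental version of \minimax{} linkage has a polynomial factor in every metric space.
\end{abstract}

\section{Introduction}

A basic way to judge a clustering is by its cohesion, and the simplest measure of cohesion is the largest diameter of a cluster. The linkage method that is greedy for this measure is \complink{}. It starts from singletons and repeatedly merges the two clusters whose union has the smallest diameter.

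In many applications the data set keeps growing, and it is too costly to rebuild the clustering after every arrival. \citet{CCFM} formalized this situation as \emph{incremental clustering}. An algorithm maintains $k$ clusters. Each new point either joins one of them, or opens a new cluster while two old ones are merged. Clusters are never split.

Besides designing algorithms with constant approximation factors, \citet{CCFM} examined the two obvious greedy methods for this model. For \texttt{center-greedy}, which merges the clusters with the closest centers, they found the exact factor, $2k-1$. For \greedy{}, the incremental form of \complink{}, they proved a lower bound of $\Omega(\log k)$, valid even on the line, and upper bounds only for very small $k$. We are not aware of any later improvement of this lower bound, or of any published upper bound for general $k$.

Here, we determine the approximation factor of \greedy{} up to a constant in the exponent. Our starting point is the technique that \citet{DL} introduced to analyse offline \complink{}.

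\subsection{Our Results}

An instance is a sequence $\X=(x_1,\ldots,x_n)$ of distinct points of a metric space with distance $\dist$. We write $\diam(A)$ for the largest distance between two points of $A$, and $\maxdiam(\C)$ for the largest diameter in a clustering $\C$. The smallest $\maxdiam$ of a partition of $\X$ into $k$ groups is denoted by $\OPT$. Logarithms are in base 2.

We allow the method to keep $K\ge k$ clusters. Let $\rho(k,K)$ be the supremum of $\maxdiam(\C)/\OPT$ over all instances with $n>K$, where $\C$ is the final clustering of \greedy{}. The approximation factor of the method is $\rho(k):=\rho(k,k)$.

\medskip\noindent{\bf Metric spaces.}
Let $\varphi=(1+\sqrt5)/2$. In Sections \ref{sec:upper} and \ref{sec:lower}, we prove that
\[
(\varphi-o(1))^{k/\log k}\ \le\ \rho(k)\ \le\ (25+o(1))^{k/\log k}.
\]
Thus $\rho(k)=2^{\Theta(k/\log k)}$. For comparison, the factor of offline \complink{} is at most $k^{1.30}$ \citep{DL}. Our result also shows that \greedy{} is far worse than \texttt{center-greedy} in the worst case, even though only the former looks at the objective function.

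The key idea of \citet{DL} is to fix a target clustering and maintain, for the analysis only, a partition into \emph{families} whose diameters are under control. By the pigeonhole principle some family holds two of the current clusters, and its diameter bounds the cost of the next greedy merge. In their analysis, a family that is down to one cluster can be retired. This is no longer possible in the incremental model, because any target cluster can receive a new point at any time.

We keep the pigeonhole principle and the growing families, but let the families evolve with a distance threshold instead of with the execution. For each threshold we form a graph on the target clusters. If this graph has few maximal cliques, then the method never crosses the threshold. If it has many, then we can merge families so as to make substantial progress, and this can happen only $O(k/\log k)$ times.

\medskip\noindent{\bf Extra clusters.}
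A natural remedy is to keep more clusters than are needed. It helps very little: we show that $\rho(k,K)=2^{\Theta(k/\log K)}$ whenever $k\le K\le 2^{k/\log k}$.

\medskip\noindent{\bf Euclidean spaces.}
In Section \ref{sec:euclid}, we show that the factor on the line lies between $k$ and $3k+6$. In the plane it jumps to $2^{\Omega(k/\log^3k)}$, and dimension $\lceil\log k\rceil+1$ suffices for the full $2^{\Theta(k/\log k)}$. We do not know whether the power of the logarithm in the planar bound is the best possible. None of our lower bounds depends on how ties are broken.

\medskip\noindent{\bf Other linkage rules.}
In Section \ref{sec:other}, we show that our bounds for metric spaces also hold for the classical form of the complete-link rule. In contrast, incremental \minimax{} linkage has factor $O(k^2)$.

\subsection{Related Work}

\noindent{\bf Incremental clustering.}
In addition to the results above, \citet{CCFM} give a deterministic incremental algorithm with factor 8. So the lower bounds that we prove are due to the greedy rule and not to the model.

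\medskip\noindent{\bf Offline complete-link.}
In metric spaces, \citet{DasguptaLong} proved a lower bound of $\Omega(\log k)$. \citet{AGRSW} raised it to $\Omega(k)$ and proved an upper bound of $O(k^{1.59})$, which \citet{DL} improved to $k^{1.30}$. \citet{LB} used the technique of the latter paper to bound the diameter of average-link. In Euclidean spaces of fixed dimension, \citet{ABKS} proved a factor of $O(\log k)$ for \complink{}, and \citet{GR} improved it to $O(1)$. The analysis of \citet{ABKS} classifies clusters by the cells of a cover that they intersect. The footprints that we use below are a device of the same kind.

\medskip\noindent{\bf Maximal cliques.}
Our exponential lower bounds rest on a classical example: the complement of a perfect matching with $m$ edges has $2^m$ maximal cliques. See \citet{MM} for the extremal problem. It is also well known that nearly antipodal points of a circle realize this graph as a unit disk graph. What we add is a way to make the greedy rule follow a long chain of such graphs.

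\section{Preliminaries}
\label{sec:prelim}

Algorithm \ref{alg:greedy} describes \greedy{}. Throughout the paper, $n>K\ge k\ge2$. Our upper bounds are stated for the final clustering. They hold at all times, since they can be applied to each prefix of the input.

\begin{algorithm}
\caption{\textsc{Diameter-Greedy}$(\X,\dist,K)$}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $\C^K\gets\{\{x_1\},\ldots,\{x_K\}\}$
\FOR{$t=K+1,\ldots,n$}
\STATE $\C\gets\C^{t-1}\cup\{\{x_t\}\}$
\STATE $(A,B)\gets$ two clusters of $\C$ for which $\diam(A\cup B)$ is minimum \label{line:rule}
\STATE $\C^t\gets(\C\setminus\{A,B\})\cup\{A\cup B\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In all upper bounds we scale the distances so that $\OPT=1$. We also fix a partition $(T_1,\ldots,T_k)$ of $\X$ into nonempty \emph{target clusters} of diameter at most 1. Let
\[
d_{ij}:=\max\{\dist(x,y)\mid (x,y)\in T_i\times T_j\}.
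\]
By the triangle inequality,
\begin{equation}\label{eq:spectrum}
\dist(x,y)\in[d_{ij}-2,\,d_{ij}]\qquad\text{for all }(x,y)\in T_i\times T_j .
\end{equation}

We call a threshold $\theta\ge1$ \emph{clean} if it lies in none of the intervals $[d_{ij}-2,d_{ij})$ with $i<j$. Let $G_\theta$ be the graph on $\{1,\ldots,k\}$ in which distinct $i$ and $j$ are adjacent when $d_{ij}\le\theta$. The \emph{footprint} of a set $A\subseteq\X$ is $\{i\mid A\cap T_i\ne\emptyset\}$.

\begin{proposition}\label{prop:clean}
For every $z\ge1$, the interval $[z,z+k^2-1]$ contains a clean threshold. If $\theta$ is clean and $A\subseteq\X$, then $\diam(A)\le\theta$ if and only if the footprint of $A$ is a clique of $G_\theta$.
\end{proposition}
\begin{proof}
The excluded intervals have total length at most $k(k-1)<k^2-1$, which proves the first statement.

Let $\theta$ be clean, $x\in T_i$ and $y\in T_j$. If $i$ and $j$ are equal or adjacent, then $\dist(x,y)\le\theta$. Otherwise $\theta<d_{ij}$. Since $\theta$ is clean, we then have $\theta<d_{ij}-2\le\dist(x,y)$ by (\ref{eq:spectrum}).
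\end{proof}

A \emph{family} is a nonempty set $F\subseteq\{1,\ldots,k\}$ of indices of target clusters. We write $\Pts(F)=\bigcup_{i\in F}T_i$ and $\diam(F)=\diam(\Pts(F))$.

\section{A bound on the diameter of incremental complete-link}
\label{sec:upper}

In this section, we prove that $\rho(k)=2^{O(k/\log k)}$. We first show that the method cannot cross a clean threshold whose graph has at most $K$ maximal cliques (Lemma \ref{lem:barrier}). Algorithm \ref{alg:families}, which serves only the analysis, then searches for such a threshold. Proposition \ref{prop:diam} controls the diameters of its families, and Propositions \ref{prop:a} and \ref{prop:b} bound the number of its phases.

\begin{lemma}\label{lem:barrier}
If $\theta$ is clean and $G_\theta$ has at most $K$ maximal cliques, then every cluster built by \greedy{} has diameter at most $\theta$.
\end{lemma}
\begin{proof}
We use induction on the iterations. Suppose that the $K+1$ clusters available at line \ref{line:rule} have diameter at most $\theta$. By Proposition \ref{prop:clean}, the footprint of each of them is contained in a maximal clique of $G_\theta$. Hence two of them, say $A'$ and $B'$, have their footprints in the same maximal clique. The same proposition gives $\diam(A'\cup B')\le\theta$. So the pair $(A,B)$ chosen by the method satisfies $\diam(A\cup B)\le\theta$.
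\end{proof}

To count maximal cliques, we use the following elementary fact.

\begin{proposition}\label{prop:count}
Let $U$ be a set of vertices of a graph and let $F\subseteq U$ be a clique. Then at most $2^{|U|-|F|}$ maximal cliques of the graph are contained in $U$.
\end{proposition}
\begin{proof}
Let $Q\subseteq U$ be a maximal clique. Since $F$ is a clique, $Q\cap F$ consists of exactly those vertices of $F$ that are adjacent to every vertex of $Q\setminus F$. Thus $Q$ is determined by the subset $Q\setminus F$ of $U\setminus F$.
\end{proof}

Algorithm \ref{alg:families} has an integer parameter $q\ge1$. At the beginning of phase $s$, it holds a clean threshold $\theta_s$ and a partition $\F$ of $\{1,\ldots,k\}$ into families. We use the following terms for that phase.
\begin{itemize}
\item Two distinct families are \emph{neighbors} if an edge of $G_{\theta_s}$ joins them. A family is \emph{active} if it has a neighbor.
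\item A \emph{star} consists of a family, called its center, and one or more of its neighbors. To \emph{merge} a star is to replace its families with their union.
\item A star with union $U$ is \emph{heavy} if $|U|-|F|\ge2q$ for every family $F$ of the star.
\end{itemize}

\begin{algorithm}
\caption{\textsc{Partitioning the Target Clusters}}
\label{alg:families}
\begin{algorithmic}[1]
\STATE $\F\gets\{\{1\},\ldots,\{k\}\}$; \ $\theta_0\gets$ a clean threshold in $[1,k^2]$; \ $s\gets0$
\WHILE{$G_{\theta_s}$ has more than $K$ maximal cliques}
\STATE ({\bf case a}) If there is a heavy star, merge one such star
\STATE ({\bf case b}) Otherwise, partition the active families into stars and merge each star
\STATE $\theta_{s+1}\gets$ a clean threshold in $[5\theta_s,\,5\theta_s+k^2]$; \ $s\gets s+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The thresholds exist by Proposition \ref{prop:clean}. The partition in case (b) exists as well. Indeed, the neighbor relation on the active families is a graph without isolated vertices, and the components of a minimal edge cover of such a graph are stars.

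\begin{proposition}\label{prop:diam}
At the beginning of phase $s$, every $F\in\F$ satisfies $\diam(F)\le\theta_s$. In particular, $F$ is a clique of $G_{\theta_s}$.
\end{proposition}
\begin{proof}
This holds for $s=0$ because $\theta_0\ge1$. Assume that it holds for $s$, and consider a star with center $F$. Each point of a neighbor of $F$ is within distance $2\theta_s$ of some point of $\Pts(F)$. Hence the union of the star has diameter at most $2\theta_s+\theta_s+2\theta_s\le\theta_{s+1}$. The families that are not merged keep their diameters.
\end{proof}

\begin{proposition}\label{prop:a}
Case (a) occurs at most $k/q$ times.
\end{proposition}
\begin{proof}
Give each family $F$ the weight $\min\{|F|,q\}$. The total weight is initially $k$, and no merge increases it.

Consider a heavy star whose families have sizes $n_1\ge n_2\ge\cdots$, so that $\sum_{i\ge2}n_i\ge2q$. If $n_2\ge q$, the two largest families together have weight $2q$. If $n_2<q$, the families other than the largest have weight $\sum_{i\ge2}n_i\ge2q$. The union has weight at most $q$. Thus each occurrence of case (a) reduces the total weight by at least $q$.
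\end{proof}

\begin{proposition}\label{prop:b}
Case (b) occurs at most $4^q\log\frac{K}{K+1-k}$ times.
\end{proposition}
\begin{proof}
Let $e:=K+1-|\F|$. This quantity starts at $K+1-k\ge1$, never decreases, and never exceeds $K$.

Consider a phase $s$ in which case (b) occurs, and let $a$ be the number of active families. By Proposition \ref{prop:diam}, an inactive family is both a clique and a connected component of $G_{\theta_s}$. So it meets exactly one maximal clique.

Now let $F$ be active, and let $U$ be the union of $F$ and all its neighbors. Every clique that meets $F$ is contained in $U$. Since this star is not heavy, one of its families $F'$ satisfies $|U|-|F'|\le2q-1$. By Propositions \ref{prop:count} and \ref{prop:diam}, at most $2^{2q-1}$ maximal cliques meet $F$.

The graph has more than $K$ maximal cliques. Therefore, at the beginning of the phase,
\[
K+1\le|\F|+a\,2^{2q-1},\qquad\text{that is,}\qquad a/2\ge 4^{-q}e .
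\]
Every star has at least two families, so the phase reduces $|\F|$ by at least $a/2$. Hence it multiplies $e$ by at least $1+4^{-q}\ge2^{4^{-q}}$, where we used that $1+z\ge2^z$ for $z\in[0,1]$. The bound follows.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{thm:upper}
For all $K\ge k$, we have $\rho(k,K)\le 2k^2\cdot2^{O(k/\log K)}$. Moreover, $\rho(k)\le(25+o(1))^{k/\log k}$.
\end{theorem}
\begin{proof}
By Propositions \ref{prop:a} and \ref{prop:b}, Algorithm \ref{alg:families} stops after
\begin{equation}\label{eq:phases}
S\le\frac kq+4^q\log\frac{K}{K+1-k}
\end{equation}
phases. Lemma \ref{lem:barrier} applies to $\theta_S$, so every cluster has diameter at most
\[
\theta_S\le k^2(1+5+\cdots+5^S)\le2k^2\,5^S .
\]

For the first statement, take $q=\lceil(\log K)/4\rceil$. The first term of (\ref{eq:phases}) is then at most $4k/\log K$, and $4^q\le4\sqrt K$. If $K<2k$, the second term is at most $4\sqrt{2k}\log(2k)$. If $K\ge2k$, it is at most $8k/\sqrt K$, because $-\log(1-z)\le2z$ for $z\in[0,1/2]$. In both cases $S=O(k/\log K)$.

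For the second statement, let $K=k$ be large and take $q=\lfloor(\log k-3\log\log k)/2\rfloor$. The first term of (\ref{eq:phases}) is $(2+o(1))k/\log k$, and the second is at most $k/\log^2k$.
\end{proof}

\section{A matching lower bound}
\label{sec:lower}

Lemma \ref{lem:barrier} tells us what a bad instance must look like: its threshold graphs must have many maximal cliques at every scale. We give each of the $K$ clusters a binary label, and at each scale we encode the labels using only $\lceil\log K\rceil$ new target clusters. The encoding makes every merge of two old clusters so expensive that the method prefers to absorb the points of the next scale.

Let $f_1=f_2=1$ and $f_{s+1}=f_s+f_{s-1}$ be the Fibonacci numbers. Let
\[
m=\lceil\log K\rceil\qquad\text{and}\qquad S=\lfloor(k-1)/m\rfloor,
\]
and assume that $S\ge1$. We use at most $k$ \emph{sites}: a site $o$ of height $h(o)=0$ and, for $1\le s\le S$ and $1\le j\le m$, a site $(s,j)$ of height $h(s,j)=f_s$. For $s\ge2$, we say that the sites $(s,j)$ and $(s-1,j)$ are \emph{opposite}. We define $b(u,u)=0$ and, for $u\ne v$,
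\[
b(u,v)=\begin{cases}h(u)+h(v)&\text{if $u$ and $v$ are opposite,}\\ \max\{h(u),h(v)\}&\text{otherwise.}\end{cases}
\]
This is a metric, since any three distinct sites satisfy $b(u,v)\le h(u)+h(v)\le b(u,w)+b(w,v)$.

Choose $K$ distinct \emph{labels} in $\{0,1\}^m$. Each label $c$ has one point at $o$, and one point at every site $(s,j)$ with $c_j\equiv s\pmod 2$. The distance between two distinct points at sites $u$ and $v$ is
\[
b(u,v)+2\ \text{ if their labels are equal,}\qquad b(u,v)+4\ \text{ otherwise.}
\]
This is a metric, because both $b$ and the additive term satisfy the triangle inequality.

The $K$ points at $o$ arrive first. Then, for $s=1,\ldots,S$, \emph{stage} $s$ presents the points at the sites $(s,1),\ldots,(s,m)$ in any order.

\begin{proposition}\label{prop:labels}
On this instance, the clusters of \greedy{} are always the $K$ sets of points with a common label. At every iteration the cheapest merge is unique.
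\end{proposition}
\begin{proof}
The clusters have this form initially. Suppose that they have it when a point $x$ with label $c$ arrives in stage $s$. There are three kinds of merges.

\smallskip\noindent{\bf Case 1.} The point $x$ joins the cluster with label $c$. No label has points at two opposite sites, and all heights seen so far are at most $f_s$. Since this cluster has a point at $o$, the union has diameter exactly $f_s+2$.

\smallskip\noindent{\bf Case 2.} The point $x$ joins another cluster. The point of that cluster at $o$ is at distance $f_s+4$ from $x$.

\smallskip\noindent{\bf Case 3.} Two old clusters are merged. If $s\le2$, their points at $o$ are at distance $4>f_s+2$. If $s\ge3$, let $j$ be a coordinate in which their labels differ. One of the clusters has a point at $(s-1,j)$, and the other has a point at $(s-2,j)$. These points are at distance $f_{s-1}+f_{s-2}+4=f_s+4$.

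\smallskip
Thus the merge of Case 1 is strictly cheaper than all the others.
\end{proof}

\begin{theorem}\label{thm:main}
We have $\rho(k,K)\ge f_S/4$. Consequently,
\[
(\varphi-o(1))^{k/\log k}\le\rho(k)\le(25+o(1))^{k/\log k},
\]
and $\rho(k,K)=2^{\Theta(k/\log K)}$ as $k\to\infty$, uniformly for $k\le K\le2^{k/\log k}$.
\end{theorem}
\begin{proof}
Grouping the points by site shows that $\OPT\le4$. Stage $S$ is not empty, because two labels differ in some coordinate. So, by Proposition \ref{prop:labels}, the method builds a cluster of diameter $f_S+2$.

The remaining statements follow from $f_S\ge\varphi^{S-2}$ and Theorem \ref{thm:upper}. In the stated range of $K$ we have $k/\log K\ge\log k$. Hence $S=(1-o(1))k/\log K$, and the factor $2k^2$ is absorbed by $2^{O(k/\log K)}$.
\end{proof}

\section{Bounds for Euclidean spaces}
\label{sec:euclid}

In this section $K=k$. The previous construction used the additive terms 2 and 4 to send each point to the desired cluster, and Euclidean distances do not offer that freedom. We first develop a substitute (Lemma \ref{lem:steer}). We then apply it to the line (Theorem \ref{thm:line}) and to higher dimensions (Theorem \ref{thm:plane}).

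Our instances may place several points at the same location. Since the cheapest merge will always be unique, an arbitrarily small perturbation makes the points distinct without changing the execution.

The idea is to let the $k$ clusters span staggered intervals $[\ell_i,r_i]$ of the first coordinate axis, and to extend these intervals alternately to the right and to the left. Just before its extension, a cluster has the smallest diameter of all. At that moment it accepts any point that does not increase its diameter.

Fix $\delta>0$ and lengths $0=D_0<D_1<\cdots<D_N$. Let $\eta>0$ be small enough that $N\eta\le\delta$ and $k\eta<D_s-D_{s-1}$ for all $s\ge1$. For $1\le i\le k$, let $\lambda_i^0=0$ and, for $s\ge1$,
\[
\lambda_i^s=\begin{cases}D_s+i\eta&\text{if $s$ is odd,}\\ D_s+(k+1-i)\eta&\text{if $s$ is even.}\end{cases}
\]
Round 0 presents the points $\ell_i^0=r_i^0=i\delta$ of the axis. Round $s\ge1$ \emph{serves} the indices $i$ in decreasing order of $\lambda_i^s$. To serve $i$, we first present a finite set $P_i^s$ of \emph{extra points}, with $P_i^1=\emptyset$. We then present one \emph{endpoint} on the axis:
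\begin{itemize}
\item if $s$ is odd, we keep $\ell_i^s=\ell_i^{s-1}$ and present $r_i^s=\ell_i^s+\lambda_i^s$;
\item if $s$ is even, we keep $r_i^s=r_i^{s-1}$ and present $\ell_i^s=r_i^s-\lambda_i^s$.
\end{itemize}
Let $A_i^s$ be the set of points presented for index $i$ in rounds $0,\ldots,s$.

The interval $[\ell_i^s,r_i^s]$ has length $\lambda_i^s$ and contains $[\ell_i^{s-1},r_i^{s-1}]$. By induction on $s$, the endpoints presented in round $s$, ordered by index, form an arithmetic progression with difference $\delta+s\eta$. Hence
\begin{equation}\label{eq:stagger}
\ell_{i+1}^s-\ell_i^s\in[\delta,2\delta]\qquad\text{and}\qquad r_{i+1}^s-r_i^s\in[\delta,2\delta].
\end{equation}

\begin{lemma}\label{lem:steer}
Suppose that the following conditions hold for every round $s\ge1$:
\begin{itemize}
\item[(i)] $\diam(A_i^{s-1}\cup P_i^s)=\lambda_i^{s-1}$ and $\diam(A_i^s)=\lambda_i^s$ for all $i$;
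\item[(ii)] $\diam(A_i^{s-1}\cup A_j^{s-1})>D_s+k\eta$ for all $i\ne j$.
\end{itemize}
Then the cheapest merge is always unique, and the clusters after round $s$ are $A_1^s,\ldots,A_k^s$. Moreover, condition (ii) holds for every round $s$ with $D_s-D_{s-1}=\delta/2$.
\end{lemma}
\begin{proof}
We show by induction that every point $x$ presented for index $i$ in round $s$ joins cluster $i$.

\smallskip\noindent{\bf Case 1.} The point $x$ is an extra point, so $s\ge2$. By (i), adding $x$ to cluster $i$ costs at most $\lambda_i^{s-1}$. A cluster served earlier in this round has diameter greater than $D_s>\lambda_i^{s-1}$. A cluster $j$ that is served later has diameter $\lambda_j^{s-1}>\lambda_i^{s-1}$, because consecutive rounds use opposite orders. Every other merge involves one of these clusters, so it costs more.

\smallskip\noindent{\bf Case 2.} The point $x$ is the endpoint. By (i), adding $x$ to cluster $i$ costs $\lambda_i^s\le D_s+k\eta$. By (ii), merging two old clusters costs more. A cluster $j$ served earlier in this round already has diameter $\lambda_j^s>\lambda_i^s$. Finally, let $j$ be served later. If $s$ is odd, then $j<i$ and $x-\ell_j^{s-1}>x-\ell_i^{s-1}=\lambda_i^s$. If $s$ is even, then $j>i$ and $r_j^{s-1}-x>r_i^{s-1}-x=\lambda_i^s$.

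\smallskip
For the last statement, let $i<j$. If $D_s-D_{s-1}=\delta/2$, then $k\eta<\delta/2$, and (\ref{eq:stagger}) gives
\[
r_j^{s-1}-\ell_i^{s-1}\ge\lambda_j^{s-1}+\delta\ge D_{s-1}+\delta>D_s+k\eta. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:line}
On the real line, the approximation factor of \greedy{} is at least $k$ and at most $3k+6$.
\end{theorem}
\begin{proof}
{\bf Lower bound.} Take $\delta=2/N$ and $D_s=s\delta/2$, and use no extra points. Both conditions of Lemma \ref{lem:steer} hold, so the final clusters have diameter at least $D_N=1$. By (\ref{eq:stagger}), all points lie in the interval $[\ell_1^N,r_k^N]$, whose length is at most $1+k\eta+2k\delta\le1+3k\delta$. Hence $\OPT\le(1+3k\delta)/k$. The bound follows by letting $N\to\infty$.

\smallskip\noindent{\bf Upper bound.} Recall that $\OPT=1$. Let $M_t=\maxdiam(\C^t)$, and let $g_t=M_t-M_{t-1}\ge0$ be the \emph{gain} of iteration $t$. Among the $k+1$ clusters available at iteration $t$, two have their leftmost points in the same target cluster. Their union has diameter at most $M_{t-1}+1$, so $g_t\le1$.

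Call iteration $t$ a \emph{record} if $g_t>0$ and $M_{t-1}\ge5$. The other iterations gain at most 6 in total. Thus it suffices to show that, for each $i$, the records with $x_t\in T_i$ gain at most 3 in total.

Take a closed unit interval that contains $T_i$, and extend it by 1 on both sides to obtain an interval $J$ of length 3. Let $E_t$ be the set of points of $J$ that lie in the convex hull of no cluster of $\C^{t-1}$. These sets can only shrink as $t$ grows.

Let $t$ be a record with $x_t\in T_i$. The cheapest merge at iteration $t$ costs $M_t$, so
\begin{equation}\label{eq:record}
\diam(A\cup\{x_t\})\ge M_t\qquad\text{for all }A\in\C^{t-1}.
\end{equation}
This has two consequences.

First, $E_t$ is an interval. Indeed, if the hull of $A\in\C^{t-1}$ meets $J$, then it is within distance 2 of $x_t$, and (\ref{eq:record}) gives $\diam(A)\ge M_t-2>3$. So this hull covers an initial or a final segment of $J$.

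Second, $(x_t-g_t,x_t+g_t)\subseteq E_t$. Indeed, every $A\in\C^{t-1}$ has $\diam(A)\le M_{t-1}$, so by (\ref{eq:record}) its hull is at distance at least $g_t$ from $x_t$. The interval lies in $J$ because $g_t\le1$.

If $t'$ is the next record with $x_{t'}\in T_i$, then $E_{t'}$ is an interval contained in $E_t\setminus\{x_t\}$. It lies on one side of $x_t$, so it is shorter than $E_t$ by at least $g_t$. If there is no next record, we use that $E_t$ has length at least $g_t$. Therefore the gains of these records add up to at most the length of $J$.
\end{proof}

A second dimension lets us use the extra points to encode labels, as in Section \ref{sec:lower}.

\begin{theorem}\label{thm:plane}
The approximation factor of \greedy{} is $2^{\Omega(k/\log^3k)}$ in the Euclidean plane. It is $2^{\Theta(k/\log k)}$ in the Euclidean space of dimension $\lceil\log k\rceil+1$.
\end{theorem}
\begin{proof}
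Let $m=\lceil\log k\rceil$ and $S=\lfloor(k-1)/(2m+1)\rfloor$, with $k$ large enough that $S\ge1$. Take unit vectors $u_0,\ldots,u_m$, where $u_0$ spans the first axis, and an angle $\beta\in(0,\pi/2]$ such that
\[
|\langle u_j,u_{j'}\rangle|\le\cos\beta\qquad\text{for all }j\ne j'.
\]
In the plane, equally spaced lines through the origin give $\beta=\pi/(m+1)$. In dimension $m+1$, an orthonormal basis gives $\beta=\pi/2$. Define $\gamma$ by $(1+\gamma)\cos(\beta/2)=1$. Then $\beta^2/8\le\gamma<1$.

\smallskip\noindent{\bf The instance.} Choose an integer $N_0$ such that $\delta:=2/N_0\le\gamma/(8k)$, and let $N=N_0+S$. Set
\[
D_s=s\delta/2\ \text{ for }s\le N_0+1,\qquad D_s=(1+\gamma/4)D_{s-1}\ \text{ for }s\ge N_0+2 .
\]
The increments $\Delta_s=D_s-D_{s-1}$ are nondecreasing. For $s>N_0$, we have $D_{s-1}\ge1$ and $\Delta_s\le\gamma D_{s-1}/4$.

Choose distinct labels $c^1,\ldots,c^k\in\{-1,1\}^m$. The rounds $s\le N_0$ have no extra points. For $s>N_0$, let
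\[
R_s=(1+\gamma)D_{s-1}/2\qquad\text{and}\qquad P_i^s=\{R_s\,c^i_j\,u_j\mid1\le j\le m\}.
\]
We now check the conditions of Lemma \ref{lem:steer}.

\smallskip\noindent{\bf Condition (i).} This is clear for $s\le N_0$, so let $s>N_0$. We first show that all points of $A_i^s$ have norm at most $R_s$. For the extra points this is immediate. For the points on the axis, note that the increments of a fixed parity among $\Delta_1,\ldots,\Delta_s$ add up to at most $(D_s+\Delta_s)/2$, because the increments are nondecreasing. Each end of the $i$th interval starts at $i\delta$ and moves only in rounds of one parity, by at most $\Delta_{s'}+k\eta$ in round $s'$. So these points have norm at most
\[
k\delta+\frac{D_s+\Delta_s}{2}+Nk\eta\ \le\ \frac{D_{s-1}}2+\Delta_s+2k\delta\ \le\ R_s .
\]

Now take two points of $A_i^s$, at least one of which is an extra point. For each $j\ge1$, index $i$ uses only one of the directions $\pm u_j$. Hence the two points have the form $av$ and $a'v'$, where $a,a'\in[0,R_s]$ and $v,v'$ are unit vectors with $\langle v,v'\rangle\ge-\cos\beta$. Their distance is a convex function of $(a,a')$, so it is at most
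\[
R_s\max\{1,\|v-v'\|\}\le2R_s\cos(\beta/2)=D_{s-1}\le\lambda_i^{s-1}.
\]
Thus both diameters in condition (i) are attained by points on the axis, and the condition holds.

\smallskip\noindent{\bf Condition (ii).} For $s\le N_0+1$, this follows from the last statement of Lemma \ref{lem:steer}. Let $s\ge N_0+2$ and $i\ne j$. Since $c^i\ne c^j$, the set $P_i^{s-1}\cup P_j^{s-1}$ contains two antipodal points. Their distance is
\[
2R_{s-1}=(1+\gamma)D_{s-2}>(1+\gamma/4)^2D_{s-2}\ge D_s .
\]
None of these quantities depends on $\eta$, so the condition holds for all sufficiently small $\eta$.

\smallskip\noindent{\bf The ratio.} By Lemma \ref{lem:steer}, the final clusters have diameter at least $D_N\ge(1+\gamma/4)^{S-1}$.

To bound the optimum, put the points of rounds $0,\ldots,N_0$ in one group. As in Theorem \ref{thm:line}, its diameter is at most $1+3k\delta\le2$. For each later round, use $2m$ groups for the locations of the extra points and one group for the endpoints. By (\ref{eq:stagger}), the latter has diameter at most $2k\delta\le2$. There are at most $1+(2m+1)S\le k$ groups, so $\OPT\le2$.

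Hence the factor is at least $\frac12(1+\beta^2/32)^{S-1}$. The two choices of $\beta$ give the two lower bounds, and Theorem \ref{thm:upper} gives the upper bound.
\end{proof}

\section{Other linkage methods}
\label{sec:other}

We conclude by changing the rule in line \ref{line:rule} of Algorithm \ref{alg:greedy}.

The classical definition of \complink{} merges the pair that minimizes
\[
\mathtt{dist}_{CL}(A,B):=\max\{\dist(a,b)\mid(a,b)\in A\times B\}.
\]
Offline, this is equivalent to minimizing $\diam(A\cup B)$ \citep{DL}. In the incremental model the two rules can differ, since a new point may fall in the middle of a wide cluster. Nevertheless, they obey the same bounds.

\begin{theorem}
Theorems \ref{thm:upper} and \ref{thm:main} remain valid if Algorithm \ref{alg:greedy} minimizes $\mathtt{dist}_{CL}(A,B)$.
\end{theorem}
\begin{proof}
The upper bound uses the rule only in Lemma \ref{lem:barrier}. There, the chosen pair now satisfies $\mathtt{dist}_{CL}(A,B)\le\mathtt{dist}_{CL}(A',B')\le\theta$. Since $A$ and $B$ have diameter at most $\theta$, so does $A\cup B$.

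In Proposition \ref{prop:labels}, the merge of Case 1 still costs $f_s+2$. The larger distances found in Cases 2 and 3 are between points on different sides of the merge. So the execution is unchanged.
\end{proof}

The \minimax{} method \citep{BT} instead merges the pair that minimizes $\radius(A\cup B)$, where
\[
\radius(A):=\min_{x\in A}\max_{y\in A}\dist(x,y).
\]
A point $x$ that attains this minimum is a \emph{center} of $A$. For this rule we can apply the pigeonhole principle to centers instead of footprints, and the exponential growth disappears.

\begin{theorem}
If Algorithm \ref{alg:greedy} minimizes $\radius(A\cup B)$, then every cluster that it builds has diameter at most $3k(k+1)\,\OPT$.
\end{theorem}
\begin{proof}
Let $\OPT=1$, and let $R_t$ be the largest radius of a cluster built up to iteration $t$, with $R_K=0$. Among the $K+1$ clusters available at iteration $t$, two have centers in the same target cluster. Their union has radius at most $R_{t-1}+1$, so $R_t\le R_{t-1}+1$.

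Each $R_t$ is a distance between two, possibly equal, points of $\X$. By (\ref{eq:spectrum}), the $k(k+1)/2$ intervals $[d_{ij}-2,d_{ij}+1]$ with $i\le j$ therefore cover $[0,R_n]$. Hence $R_n\le3k(k+1)/2$. The result follows because the diameter of a cluster is at most twice its radius.
\end{proof}

\end{document}
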